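# Removing Low-Rank Unwanted Variation with Randomized Replicates and Unknown Negative Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalization methods such as RUV-III combine replicate assays with a list of negative control genes, and their guarantees depend on that list being right. We show that the list can be dispensed with if the replicated samples are drawn at random. The model is additive, with $n$ genes, $r$ replicate assays, and unwanted variation of rank $k$ and bounded size per assay. An unknown fraction $\pi\le 1/2$ of the genes are negative controls that respond to the unwanted factors. The biology of the other genes is arbitrary. With Gaussian errors and stated conditions on the sample sizes, we obtain three results. First, for any fixed $\pi$, a polynomial-time estimator has mean squared error of order $k(1/r+1/n)$, which is the minimax rate even when the controls are disclosed. Second, when $k$ is bounded and there are at least $r/\pi$ samples and $r/\pi$ controls, not knowing the controls costs a factor of exact order $\log(1/\pi)$. Third, no nonrandom choice of replicates permits uniformly consistent estimation. The upper bounds follow from finite-sample inequalities that need no distributional assumption on the errors.

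## 1 Introduction

### 1.1 Background and earlier work

A negative control gene is affected by the unwanted variation in a study but not by the biology of interest. Such genes are the basis of the removing unwanted variation (RUV) methods (Gagnon-Bartsch and Speed 2012; Jacob et al. 2016). RUV-III (Molania et al. 2019) uses differences between replicates to learn how genes respond to the unwanted factors, and uses the controls to measure those factors in each assay.

Jiang et al. (2023) gave RUV-III an asymptotic justification. They assume, among other things, that known controls make up a nonvanishing fraction of the genes. They show that the estimation error is then of smaller order than the unwanted variation, even if the number of factors is overstated. Their data example also shows how much the outcome depends on what is declared to be a control or a replicate.

The list of controls is hard to get right. Spike-ins need not respond to unwanted variation as other genes do (Risso et al. 2014), and housekeeping genes may carry biology. Choosing the genes that look most stable is unsafe too, since biology can move most genes together and so imitate a technical effect (Lovén et al. 2012).

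Existing theory either takes the list as given or restricts the biology. Gerard and Stephens (2021) and Du et al. (2024) work with designated controls. With such controls the problem is one of imputing a block of a low-rank matrix, for which Yan and Wainwright (2024) give sharp results. Wang et al. (2017) treat unknown controls, but their identification condition requires at least half of the effects to vanish. Cao and Ma (2025) obtain optimal rates using batch labels and a cluster model for the biology. Ye et al. (2023) use remeasured samples in a parametric case-control model with known batches.

We ask whether it is enough that negative controls *exist*, when they may be a small minority and nothing is assumed about the other genes. It is, provided that the replicates are randomized. To our knowledge, this has not been shown before.

Our method draws on several earlier ideas.

- It uses a repeat measurement as an unbiased label, as in Lehtinen et al. (2018), weighted as in Hansen and Hurwitz (1943).
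- It uses a little trusted information to decide among explanations of mostly untrusted data, as in the semi-verified learning of Charikar et al. (2017).
- It rescales genes by a truncated version of the transform of Forster (2002), which Hardt and Moitra (2013) connected with robust subspace recovery.

The closest published precedent we know for our Lemma 1 is Diakonikolas et al. (2021). They reduce mean estimation with an inlier fraction $\pi$ to $O(1/\pi)$ dimensions by downweighting points of high leverage. Raghavendra and Yau (2020) and Bakshi and Kothari (2021) produce lists of candidate subspaces under distributional assumptions on the inliers.

### 1.2 Overview of the method and our results

Suppose that $s$ samples are each assayed once on $n$ genes, giving the $s\times n$ matrix

$$Y=\Theta+W\alpha+\epsilon,\qquad 1_s'W=0. \tag{1}$$

Here $\Theta$ holds the gene means and the biology, $W$ is $s\times k$, $\alpha$ is $k\times n$, and $\epsilon$ holds the errors. The goal is to estimate the unwanted variation $L=W\alpha$ and subtract it. The matrix $\Theta$ may have any rank and may depend on $W$ and $\alpha$. In particular, the allocation of samples to batches may be completely confounded with the biology.

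There are also $r$ slots for replicate assays. If slot $t$ receives sample $i_t$, it returns the row vector

$$Y_t^*=\Theta_{i_t}+Z_t, \tag{2}$$

where $Z_t$ is the unwanted variation plus error of that slot. When $Z=W^*\alpha+\epsilon^*$, this is the linear model of Jiang et al. (2023) with $s+r$ assays, up to a centring convention. They allow a fixed replication pattern. We require instead:

**(R)** The indices $i_1,\dots,i_r$ are independent and uniform on $\{1,\dots,s\}$, and independent of $(\Theta,W,\alpha,\epsilon,Z)$.

Subscripts $i$ and $t$ denote rows, $A_{\cdot j}$ is a column, and $A_S$ is the submatrix of columns in $S$. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. Eigenvalues $\lambda_l$ and singular values $\sigma_l$ are in decreasing order, padded with zeros. Put

$$H=I-1_s1_s'/s,\qquad N=L+\epsilon,\qquad \operatorname{ms}(A)=\|A\|_F^2/(sn).$$

The letters $K,K_0,K_1,c$ denote positive absolute constants, and $K,c$ may change from line to line.

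The replicate differences $D_t=Y_{i_t}-Y_t^*=N_{i_t}-Z_t$ contain no biology. With $e_i$ the $i$th coordinate vector, set

$$\hat N=\frac sr\sum_{t=1}^r e_{i_t}D_t. \tag{3}$$

Under (R), $H\hat N$ is unbiased for $HN$, but it is far too variable to use. We need to project it on a small subspace that nearly contains the columns of $L$. Ordinary principal components can fail here, because the biology may occupy any number of them. We therefore rescale the genes first.

For an $s\times n$ matrix $A$, an integer $1\le d<n$ and a numerical tolerance $\eta>0$, define

$$\Phi(x)=\sum_{l=1}^d\log\lambda_l\{\Omega^{1/2}(A'A+\eta^2I)\Omega^{1/2}\}-\frac dn\sum_{j=1}^nx_j,\qquad \Omega=\operatorname{diag}(e^{x_j}). \tag{4}$$

This function is convex, and minimizing it evens out the genes' leverages on the first $d$ components. Take any $x$ with $\Phi(x)\le\min\Phi+\log2$. The *balanced projection* $P_d(A)$ projects on the $d$ leading left singular vectors of $A\Omega^{1/2}$, omitting any with singular value zero. For $d\ge n$, it projects on the column space of $A$. Our estimator is

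$$\hat L_d=P_d\hat N,\qquad P_d=P_d(HY). \tag{5}$$

It uses no list of controls, batch labels or biological covariates.

Section 2 bounds the error of (5) in terms of the best set of controls that exists. Section 3 removes the choice of $d$ and improves the dependence on the fraction of controls. Section 4 gives lower bounds and the resulting minimax rates for Gaussian errors. Proofs are in Section 5.

## 2 Analysis when a bound on $k$ is known

In Sections 2 and 3, apart from Corollary 1, all matrices in (1) and (2) are fixed. Expectations refer only to the randomization.

For a set $C$ of $n_c$ genes, put

$$\pi=n_c/n,\qquad \nu=\|H(\Theta_C+\epsilon_C)\|.$$

The genes in $C$ are *negative controls* if $H\Theta_C=0$, in which case $\nu\le\|\epsilon_C\|$. Our bounds are stated in terms of $\nu$, so they also cover controls with a little biology. The size of the replicate differences is measured by

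$$\rho^2=\max_i\frac1{rn}\sum_{t=1}^r\|N_i-Z_t\|^2.$$

The main tool says that a single balanced projection serves every large, nearly low-rank set of columns.

**Lemma 1.** *For every set $S$ of columns of $A$, every integer $k\ge0$ and every $\delta>0$, there is $J\subset S$ such that*

$$|J|\le n\Big(\frac{k+1}d+\delta\Big),\qquad \|\{I-P_d(A)\}A_{S\setminus J}\|^2\le\frac2\delta\{\sigma_{k+1}^2(A_S)+\eta^2\}.$$

*A balanced projection can be computed with a number of eigendecompositions polynomial in $n$ and $\log(1+\|A\|^2/\eta^2)$.*

### 2.1 Responsive controls

Controls are useful only if the unwanted factors affect them.

**Definition 1.** Let $0<\gamma\le1$. The set $C$ is *$\gamma$-responsive* if, for every $u\in\mathbb R^s$, at least $\gamma n_c$ genes $j\in C$ satisfy

$$(u'L_{\cdot j})^2\ge\gamma\|u'L\|^2/n. \tag{6}$$

For example, if there is one factor and it shifts all genes equally, then every set is 1-responsive.

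**Theorem 1.** *Assume (R).*

*(a) For every $d$, whether or not any controls exist, $\mathrm E\hat L_d=P_d(L+\epsilon)$ and*

$$\mathrm E\operatorname{ms}\{H(Y-\hat L_d-\Theta)\}\le\operatorname{ms}\{H(Y-\Theta)\}+d\rho^2/r.$$

*(b) For every $\gamma$-responsive set $C$ with $d\ge4(k+1)/(\gamma\pi)$,*

$$\mathrm E\operatorname{ms}(\hat L_d-L)\le d\Big(\frac{\rho^2}r+\frac{\|\epsilon\|^2}{sn}\Big)+\frac{30k}{\gamma^3\pi}\cdot\frac{\nu^2+\eta^2}{sn_c}. \tag{7}$$

Part (a) limits over-correction. Adjustment can increase the expected mean squared distance to the centred biology by at most $d\rho^2/r$. In part (b), the biology outside $C$ does not appear at all.

For loadings and errors of the kind considered by Jiang et al. (2023), the bound takes a simple form.

**Corollary 1.** *Assume (R), fix $k$ and $\eta$, and suppose that:*

*(I) $r\to\infty$, $r\le s=O(n)$, and there is a nonrandom, unknown set of negative controls with $\liminf n_c/n>0$;*

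*(II) the columns of $\alpha$ are i.i.d. from a fixed law with finite fourth moments and a nonsingular second-moment matrix;*

*(III) $Z=W^*\alpha+\epsilon^*$, and the entries of $\epsilon,\epsilon^*$ are i.i.d. from a fixed law with mean zero and finite fourth moment;*

*(IV) the rows of $W$ and $W^*$ are uniformly bounded.*

*Then $\operatorname{ms}(\hat L_d-L)=O_P(1/r)$ for every sufficiently large fixed $d$. If also $\liminf\|W\|^2/s>0$, then*

$$\|\hat L_d-W\alpha\|/\|W\alpha\|=O_P(r^{-1/2}).$$

When $r$ is proportional to the number of assays, this is the rate that Jiang et al. (2023) observed in simulations of RUV-III with known controls.

### 2.2 Controls that only span the unwanted variation

Definition 1 may fail when a factor acts on few genes. A weaker requirement is

$$LL'\preceq\kappa L_CL_C'\quad\text{for some }\kappa\ge1. \tag{8}$$

This is a quantitative form of $\operatorname{rank}(L_C)=\operatorname{rank}(L)$, the usual identification condition for *known* controls. It also suffices for unknown controls, given a pilot estimate of the loadings.

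Let $D_0=W_0\alpha+\epsilon_0$ be a matrix of differences between further replicates. These may follow any design, but must be independent of $i_1,\dots,i_r$, and we condition on them. Take $k\le n$, and let the $n\times k$ matrix $V$, with rows $V_j$, hold the $k$ leading right singular vectors of $D_0$. Put

$$m_j=1+\lfloor n\|V_j\|^2/k\rfloor.$$

Form $A^\circ$ by replacing column $j$ of $HY$ with $m_j$ copies, each divided by $\sqrt{m_j}$. Set $\hat L_d^\circ=P_d(A^\circ)\hat N$.

**Theorem 2.** *Assume (R) and $W'W\preceq\kappa_0W_0'W_0$. For every $C$ satisfying (8) with $d\ge16k(k+1)\kappa$,*

$$\mathrm E\operatorname{ms}(\hat L_d^\circ-L)\le\frac{d\rho^2}r+\frac{d\|\epsilon\|^2+32k\kappa\kappa_0\|\epsilon_0\|^2+392k^2\kappa^2(\nu^2+\eta^2)}{sn}.$$

For instance, suppose that $d,\rho,\eta$ are bounded, $r\le s$, $\kappa_0=O(s/r)$, and $\nu^2,\|\epsilon\|^2,\|\epsilon_0\|^2$ are $O(n)$. The bound is then again $O(1/r)$.

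## 3 Analysis when $k$ and the fraction of controls are unknown

Theorem 1 requires $d$ to be large enough, and its replicate term grows like $1/\pi$. We address both points by holding out half of the replicates. Let $r=2h$, and suppose that numbers $B,\tau>0$ are known such that

$$\|L_i\|^2,\ \|\epsilon_i\|^2,\ \|Z_t\|^2\le nB^2\ \text{ for all }i,t,\qquad \tau\ge\frac{B^2}r+\frac{\|\epsilon\|^2}{sn}. \tag{9}$$

We use two families of projections $\Pi_a$, each with a complexity $b_a$.

1. The first consists of $P_d$ for $1\le d\le n$, with $b_a=d+1$.
2. For each pair of integers $q,g\ge1$, independently draw a list of $q$ genes uniformly with replacement. For $1\le d\le n$, project on the span of the corresponding columns of $P_dY$, and put $b_a=q+2+2\log(dg)$.

The second family tries small random sets of denoised genes as controls.

Let $\hat N^{(1)}$ be (3) computed from the first $h$ slots, with $h$ in place of $r$. Project each row of $\Pi_a\hat N^{(1)}$ on the ball of radius $B\sqrt n$, multiply the result on the left by $H$, and call it $\tilde L_a$. Define $\tilde L=\tilde L_{\hat a}$, where $\hat a$ minimizes

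$$\frac1{hn}\sum_{t>h}\|D_t-(\tilde L_a)_{i_t}\|^2+256\,\tau b_a. \tag{10}$$

A minimizer exists because only finitely many $b_a$ lie below any given bound.

**Theorem 3.** *Assume (R) and (9), and let $C$ be any $\gamma$-responsive set.*

*(a) If only the first family is used, then*

$$\mathrm E\operatorname{ms}(\tilde L-L)\le K\Big\{\frac{k\tau}{\gamma\pi}+\frac k{\gamma^3\pi}\cdot\frac{\nu^2+\eta^2}{sn_c}\Big\}.$$

*(b) If both families are used, then*

$$\mathrm E\operatorname{ms}(\tilde L-L)\le K\Big\{\frac{k\tau}{\gamma^2}\log\frac2\pi+\frac k{\gamma^3\pi}\cdot\frac{\nu^2+\eta^2}{sn_c}\Big\}.$$

Neither estimator uses $k$, $\pi$, $\gamma$ or $C$. The first runs in polynomial time. For given fixed $k$ and $\gamma$, the second can be truncated to run in polynomial time with the same bound.

## 4 Lower bounds and minimax rates

Now let $Z=W^*\alpha+\epsilon^*$, where $\epsilon$ and $\epsilon^*$ have independent $N(0,1)$ entries. Let $\mathcal G$ be the class of parameters $(\Theta,W,W^*,\alpha)$ in (1) and (2) such that:

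- every row of $W\alpha$ and $W^*\alpha$ has squared norm at most $n$;
- some set of $n_c$ negative controls is $(1/24)$-responsive.

A *design* is any law for $(i_1,\dots,i_r)$ that does not depend on the parameters or the errors. The risk of an estimator is $\mathrm E\operatorname{ms}(\hat L-L)$. Let $\mathcal R$ be the minimax risk over $\mathcal G$, minimized over both designs and estimators. Let $\mathcal R_{\rm known}$ be the same quantity when the set of controls is disclosed.

Throughout this section, with $K_0$ sufficiently large, we assume

$$K_0k\le n_c\le n/2,\qquad k+\log(1/\pi)\le r\le s/32,\qquad \log s\le n,\qquad r,s\text{ even}. \tag{11}$$

**Theorem 4.** *Assume (11).*

*(a) We have*

$$\mathcal R_{\rm known}\ge c\Big(\frac kr+\frac k{n_c}\Big),\qquad \mathcal R\ge c\Big\{\frac{k+\log(1/\pi)}r+\frac k{n_c}\Big\}.$$

*(b) If the design is nonrandom and the controls are not disclosed, every estimator has maximum risk at least $1/4$. This holds even with one factor, $\alpha=1_n'$, and a difference of $1/2$ in that factor within every replicate pair.*

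*(c) Suppose that $n\ge2\lceil\sqrt r\rceil$. Under any design, an estimator satisfying $\hat L(YO,Y^*O)=\hat L(Y,Y^*)O$ for all orthogonal $n\times n$ matrices $O$ has maximum risk at least $c\,r^{-1/2}$.*

In (b) the replicates do detect the unwanted factor, so the obstacle is deciding which genes are controls. Part (c) covers (5) with ordinary principal components, ridge regression of $D_t$ on $Y_{i_t}$, and RUV-III with all genes used as controls. None of these attains the rate $1/r$, even with randomized replicates.

**Corollary 2.** *Under (11), $\mathcal R_{\rm known}\asymp k(1/r+1/n_c)$, and*

$$c\Big\{\frac{k+\log(1/\pi)}r+\frac k{n_c}\Big\}\le\mathcal R\le K\Big\{\frac{k\log(1/\pi)}r+\frac k\pi\Big(\frac1s+\frac1{n_c}\Big)\Big\}. \tag{12}$$

*In particular:*

*(i) If $\pi$ is bounded away from zero, then $\mathcal R\asymp\mathcal R_{\rm known}\asymp k(1/r+1/n)$. The polynomial-time estimator (5) attains this rate under (R).*

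*(ii) If $k$ is bounded and $\min(s,n_c)\ge r/\pi$, then $\mathcal R\asymp\log(1/\pi)/r$, whereas $\mathcal R_{\rm known}\asymp1/r$.*

**Note.** The two sides of (12) need not match outside cases (i) and (ii). The model also requires the unwanted variation of a replicate to belong to its slot. An effect that travels with the sample, such as degradation before aliquoting, is part of $\Theta$. We do not treat pseudo-replicates or the validity of subsequent tests, and we have not assessed the estimators numerically.

## 5 Appendix: Proofs

We use the following uniform law. For $q$ i.i.d. observations in a space of dimension at most $k$, with law $\mu$ and empirical law $\mu_q$,

$$\mathrm E\sup_{u,b}\big|(\mu_q-\mu)\{z:|u'z|\ge b\}\big|\le K\sqrt{k/q}. \tag{13}$$

It holds because these sets have VC dimension $O(k)$ (Vershynin 2018, Theorem 8.3.23).

**Lemma 2.** *Assume (R). Let $\Pi$ be an orthogonal projection of rank at most $d$, with $\Pi1_s=0$, that does not depend on $i_1,\dots,i_r$. Then $\mathrm E\,\Pi\hat N=\Pi N$, $\ \mathrm E\operatorname{ms}(\Pi\hat N-\Pi N)\le d\rho^2/r$, and*

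$$\mathrm E\operatorname{ms}(\Pi\hat N-L)\le\operatorname{ms}\{(I-\Pi)L\}+d\Big(\frac{\rho^2}r+\frac{\|\epsilon\|^2}{sn}\Big).$$

*Proof.* The matrices $\Pi e_{i_t}D_t$ are independent, with mean $\Pi(N-1_sZ_t)/s=\Pi N/s$. Bounding each variance by the second moment gives

$$\mathrm E\|\Pi\hat N-\Pi N\|_F^2\le\frac s{r^2}\sum_t\sum_i\Pi_{ii}\|N_i-Z_t\|^2\le\frac{snd\rho^2}r.$$

Also $\Pi N-L=\Pi\epsilon-(I-\Pi)L$ is an orthogonal decomposition, and $\|\Pi\epsilon\|_F^2\le d\|\epsilon\|^2$. ∎

### Proof of Lemma 1

If $d\ge n$, take $J=\emptyset$. Otherwise, let $\tilde A$ be $A$ with the rows of $\eta I_n$ appended, and let $F=\tilde A\Omega\tilde A'$. The $n$ positive eigenvalues of $F$ are the eigenvalues of the matrix in (4). Put

$$\lambda=\lambda_d(F)>0,\qquad v^2=\sigma_{k+1}^2(A_S)+\eta^2,\qquad J=\{j\in S:e^{x_j}\le\delta\lambda/(2v^2)\}.$$

We have

$$\|\{I-P_d(A)\}A\Omega^{1/2}\|^2=\sigma_{d+1}^2(A\Omega^{1/2})\le\lambda.$$

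Every weight $e^{x_j}$ on $S\setminus J$ exceeds $\delta\lambda/(2v^2)$, which gives the norm bound.

To bound $|J|$, double the weights on $J$. This adds $F_J=\sum_{j\in J}e^{x_j}\tilde A_{\cdot j}\tilde A_{\cdot j}'$ to $F$. Clearly $F_J\preceq F$. Since $\sigma_{k+1}^2(\tilde A_S)\le v^2$, we also have $\lambda_{k+1}(F_J)\le\delta\lambda/2$.

Let $F_1$ be the part of $F_J$ belonging to its $k$ largest eigenvalues. By Weyl's inequality, for $l\le d$,

$$\lambda_l(F+F_J)\le\lambda_l(F+F_1)+\delta\lambda/2\le(1+\delta/2)\lambda_l(F+F_1).$$

The matrix $F_1$ has rank at most $k$ and satisfies $0\preceq F_1\preceq F$. Working on the range of $F$, we obtain

$$\prod_{l\le n}\frac{\lambda_l(F+F_1)}{\lambda_l(F)}=\det(I+F^{-1/2}F_1F^{-1/2})\le2^k.$$

Every factor is at least one, so the product over $l\le d$ is also at most $2^k$. The doubling therefore changes $\Phi$ by at most

$$k\log2+d\delta/2-(d/n)|J|\log2.$$

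By the choice of $x$, the change is at least $-\log2$. Since $2\log2>1$, the bound on $|J|$ follows.

It remains to treat the computation. We have

$$\prod_{l\le d}\lambda_l(F)=\max_{U'U=I_d}\det(U'\tilde A\Omega\tilde A'U).$$

By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $x$. Hence $\Phi$ is convex. Differentiating at a maximizing $U$ gives the subgradient $(\ell_j-d/n)_j$. Here $\ell_j$ is the squared norm of row $j$ of the matrix of $d$ leading eigenvectors in (4). This subgradient has norm at most $\sqrt d$.

Adding a constant to all $x_j$ does not change $\Phi$, so take $\sum_jx_j=0$. Order the coordinates as $x_{(1)}\ge\dots\ge x_{(n)}$. Since $\lambda_l(F)\ge\eta^2e^{x_{(l)}}$,

$$\Phi(x)-d\log\eta^2\ge\sum_{l\le d}x_{(l)}=\frac1n\sum_{l\le d<l'}(x_{(l)}-x_{(l')})\ge\frac{\|x\|_\infty}n.$$

On the other hand, $\Phi(0)-d\log\eta^2\le d\Lambda$, where $\Lambda=\log(1+\|A\|^2/\eta^2)$. So a minimizer exists within distance $n^{3/2}d\Lambda$ of the origin. The subgradient method reaches accuracy $\log2$ in $O(1+n^3d^3\Lambda^2)$ steps. ∎

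### Proof of Theorem 1

The projection $P_d$ depends only on $Y$ and satisfies $P_d1_s=0$, so Lemma 2 applies. For (a), it gives the stated mean and

$$\mathrm E\operatorname{ms}(HN-\hat L_d)\le\operatorname{ms}\{(I-P_d)HN\}+d\rho^2/r\le\operatorname{ms}(HN)+d\rho^2/r.$$

For (b), write $Q=I-P_d$ and $v^2=\nu^2+\eta^2$. Since $\|HY_C-L_C\|=\nu$, we have $\sigma_{k+1}(HY_C)\le\nu$. Apply Lemma 1 with $S=C$ and $\delta=\gamma\pi/4$, and put $C'=C\setminus J$. Then $|J|\le\gamma n_c/2$ and

$$\|QL_{C'}\|^2\le\Big(v\sqrt{8/(\gamma\pi)}+\nu\Big)^2\le\frac{15v^2}{\gamma\pi}. \tag{14}$$

For each $u$, at least $\gamma n_c/2$ genes in $C'$ satisfy (6). Thus $L_{C'}L_{C'}'\succeq(\gamma^2\pi/2)LL'$. As $QL$ has rank at most $k$,

$$\operatorname{ms}(QL)\le\frac k{sn}\cdot\frac2{\gamma^2\pi}\cdot\frac{15v^2}{\gamma\pi}=\frac{30k}{\gamma^3\pi}\cdot\frac{v^2}{sn_c}. \tag{15}$$

Lemma 2 now gives (7). ∎

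### Proof of Corollary 1

Let $\Sigma=\mathrm E\,\alpha_{\cdot j}\alpha_{\cdot j}'$. By the Paley–Zygmund inequality, there is $p_0>0$ such that

$$\mathrm P\{(z'\alpha_{\cdot j})^2\ge z'\Sigma z/2\}\ge p_0\quad\text{for all }z.$$

By (13), with probability tending to one, the corresponding proportions in $C$ are all at least $p_0/2$. With probability tending to one we also have $\Sigma/2\preceq\alpha\alpha'/n\preceq2\Sigma$. Taking $z=W'u$ shows that $C$ is then $\gamma$-responsive with $\gamma=\min(p_0/2,1/4)$.

An $a\times b$ matrix with i.i.d. centred entries of finite fourth moment has expected norm $O(\sqrt a+\sqrt b)$ (Latała 2005). Hence $\|\epsilon\|^2$, $\|\epsilon^*\|^2$ and $\nu^2$ are $O_P(n)$. Together with (IV), this gives $\rho^2=O_P(1)$.

Apply (7) conditionally on the matrices and use Markov's inequality to obtain the first claim. The second follows from $\|\hat L_d-L\|\le\|\hat L_d-L\|_F$ and $\|L\|^2\ge\|W\|^2\lambda_k(\alpha\alpha')$. ∎

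### Proof of Theorem 2

Since $\|D_0(I-VV')\|=\sigma_{k+1}(D_0)\le\|\epsilon_0\|$,

$$\beta:=\|L(I-VV')\|\le\sqrt{\kappa_0}\,\|W_0\alpha(I-VV')\|\le2\sqrt{\kappa_0}\,\|\epsilon_0\|.$$

Write $A^\circ=HYR$, where $R$ performs the copying. Then $RR'=I_n$, and $R$ has $\sum_jm_j\le2n$ columns. Every row of $R'V$ has squared norm at most $k/n$.

Let $L^\circ=LR$, and let $S$ consist of the copies of genes in $C$. Copying preserves $L_CL_C'$, and $\|A^\circ_S-L_S^\circ\|=\nu$. Put $Q=I-P_d(A^\circ)$ and $v^2=\nu^2+\eta^2$. Lemma 1 with $\delta=1/(16k\kappa)$ gives $J\subset S$ such that

$$|J|\le\frac n{4k\kappa},\qquad \|QL^\circ_{S\setminus J}\|\le\sqrt{32k\kappa}\,v+\nu\le7\sqrt{k\kappa}\,v.$$

The rows of $R'V$ indexed by $J$ form a matrix of norm at most $1/(2\sqrt\kappa)$. From $L^\circ=LV(R'V)'+L(I-VV')R$, we get

$$\|QL_J^\circ\|\le\|QL\|/(2\sqrt\kappa)+\beta.$$

Condition (8) now yields

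$$\|QL\|\le\sqrt\kappa\,\|QL_S^\circ\|\le\tfrac12\|QL\|+\sqrt\kappa\,\beta+7\kappa\sqrt k\,v.$$

Therefore $\|QL\|_F^2\le k\|QL\|^2\le8k\kappa\beta^2+392k^2\kappa^2v^2$. Lemma 2 completes the proof. ∎

### Proof of Theorem 3

*Step 1: selection.* Condition on the gene lists and on $i_1,\dots,i_h$. Summing over both families gives $\sum_ae^{-b_a}<1$.

The matrix $U_a=\tilde L_a-L$ has centred columns, rank at most $b_a+k$, and rows of norm at most $3B\sqrt n$. For $t>h$, define

$$X_{at}=\frac{\|D_t-(\tilde L_a)_{i_t}\|^2-\|D_t-L_{i_t}\|^2}n=\frac{\langle(U_a)_{i_t},\,(U_a)_{i_t}-2(\epsilon_{i_t}-Z_t)\rangle}n.$$

These variables are independent over $t$, with $|X_{at}|\le21B^2$ and $\mathrm EX_{at}^2\le49B^2\operatorname{ms}(U_a)$. Because the columns of $U_a$ are centred, $Z_t$ does not contribute to the mean. Hence

$$|\mathrm EX_{at}-\operatorname{ms}(U_a)|=\frac{2|\langle U_a,\epsilon\rangle|}{sn}\le2\sqrt{\tau(b_a+k)\operatorname{ms}(U_a)}\le\tfrac14\operatorname{ms}(U_a)+4\tau(b_a+k).$$

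Let $\bar X_a$ be the average over $t>h$, and let $y>0$. By Bernstein's inequality, outside an event of probability $2e^{-b_a-y}$,

$$|\bar X_a-\mathrm E\bar X_a|\le\sqrt{\frac{98B^2\operatorname{ms}(U_a)(b_a+y)}h}+\frac{28B^2(b_a+y)}h\le\tfrac14\operatorname{ms}(U_a)+252\tau(b_a+y).$$

So, with probability at least $1-2e^{-y}$, every $a$ satisfies

$$|\bar X_a-\operatorname{ms}(U_a)|\le\tfrac12\operatorname{ms}(U_a)+256\tau b_a+\tau(4k+252y).$$

The index $\hat a$ minimizes $\bar X_a+256\tau b_a$. On this event, for every $a$,

$$\tfrac12\operatorname{ms}(U_{\hat a})\le\tfrac32\operatorname{ms}(U_a)+512\tau b_a+2\tau(4k+252y).$$

Integrate over $y$, and then over $i_1,\dots,i_h$. Neither the projection of rows nor the centring increases the Frobenius distance to $L$. Lemma 2 for the first $h$ slots, with $\rho^2\le9B^2$, therefore gives

$$\mathrm E\{\operatorname{ms}(\tilde L-L)\mid\text{lists}\}\le\inf_a\big[3\operatorname{ms}\{(I-\Pi_a)L\}+K\tau(b_a+k)\big]. \tag{16}$$

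Let $d_0=\lceil4(k+1)/(\gamma\pi)\rceil\le9k/(\gamma\pi)$ and $d=\min(d_0,n)$, so that $P_d=P_{d_0}$. Part (a) follows from (15) and (16).

*Step 2: a good list.* Take $C'$ and $v$ as in (14), and let $\Xi=P_dY-L$. Then $|C'|\ge n_c/2$. Since $\Xi=-(I-P_d)L+P_dH(\Theta+\epsilon)$,

$$\|\Xi_{C'}\|_F^2\le\frac{15kv^2}{\gamma\pi}+d\nu^2\le\frac{24kv^2}{\gamma\pi}.$$

Let $q=\lceil K_1k/\gamma^2\rceil$. A random list $T$ of length $q$ lies in $C'$ with probability at least $(\pi/2)^q$. Conditionally on this, each of the following has probability at least $3/4$.

- By Markov's inequality, $\|\Xi_T\|_F^2\le8q\|\Xi_{C'}\|_F^2/n_c$.
- For every $u$, at least $\gamma q/4$ entries of $T$ satisfy (6). The proportion in $C'$ is at least $\gamma/2$, so this follows from (13), applied in the column space of $L$, when $K_1$ is large.

Call $T$ good if it lies in $C'$ and has both properties. For a good list, $LL'\preceq\{4n/(\gamma^2q)\}L_TL_T'$. The associated projection $\Pi$ fixes the columns of $(P_dY)_T$, so $\|(I-\Pi)L_T\|_F\le\|\Xi_T\|_F$. It follows that

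$$\operatorname{ms}\{(I-\Pi)L\}\le\frac{4\|\Xi_T\|_F^2}{\gamma^2qs}\le\frac{768k}{\gamma^3\pi}\cdot\frac{v^2}{sn_c}.$$

The index $g$ of the first good list of length $q$ is geometric, with mean at most $2(2/\pi)^q$. By Jensen's inequality, the expected complexity of this candidate is at most $Kk\gamma^{-2}\log(2/\pi)$. Inserting it in (16) proves (b).

For fixed $k$ and $\gamma$, keep only this $q$ and the lists with $g\le\lceil2(2n)^q\log r\rceil$. There are polynomially many, and a good one is present except with probability at most $1/r$. The loss never exceeds $9B^2$, so truncation adds at most $9\tau$. ∎

### Proof of Theorem 4

Our priors in (a) and (c) do not depend on the design, so we may condition on $i_1,\dots,i_r$.

We use Assouad's argument in the following form (Tsybakov 2009, Chapter 2). Suppose that the parameter is indexed by independent uniform signs. If flipping a given sign always changes the law of the data by at most $1-c$ in total variation, then every estimator of that sign has mean squared error at least $c/2$.

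*Preliminaries.* Let $C$ be the first $n_c$ genes. A uniform sign vector $\xi$ satisfies $\mathrm P\{(z'\xi)^2\ge\|z\|^2/2\}\ge1/12$, by the Paley–Zygmund inequality. For $m\ge K_0k$, a random $k\times m$ sign matrix has squared singular values in $[m/2,2m]$ with probability at least $1-2e^{-cm}$ (Vershynin 2018, Theorem 4.6.1).

These facts and (13) give a $k\times n$ sign matrix $\alpha^0$ with two properties. First, $(n/2)I\preceq\alpha^0\alpha^{0\prime}\preceq2nI$. Second, for every $z$, at least $n_c/24$ columns in $C$ satisfy $(z'\alpha^0_{\cdot j})^2\ge\|z\|^2/2$. Consequently $C$ is $(1/24)$-responsive whenever $\alpha_C=\alpha_C^0$ and $\|\alpha\|^2\le12n$.

In the next two constructions, take $W^*=0$, $\Theta_C=0$ and $\Theta_{C^c}=-W\alpha_{C^c}$. The set $C$ may be disclosed.

*The term $k/n_c$.* Take $\alpha=\alpha^0$. Form $W$ by stacking $\xi/\sqrt{n_c}$ and $-\xi/\sqrt{n_c}$, where $\xi$ is an $(s/2)\times k$ matrix of random signs. These parameters belong to $\mathcal G$.

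For at least $s/4$ rows of $\xi$, neither of the two corresponding samples is replicated. Flipping a sign in such a row moves the Gaussian mean of the data by squared distance $8$. With $\hat W=\hat L\alpha'(\alpha\alpha')^{-1}$, we have

$$\|\hat L-L\|_F^2\ge(n/2)\|\hat W-W\|_F^2.$$

Assouad's argument gives risk at least $ck/n_c$.

*The term $k/r$.* Form $k$ groups of $2\lfloor s/(2k)\rfloor$ samples. In group $l$, let half the rows of $W$ equal $e_l'/2$ and half equal $-e_l'/2$. Any remaining rows are zero. Then $W'W\succeq sI/(8k)$.

Take $\alpha_C=\alpha_C^0$ and $\alpha_{C^c}=\sqrt{k/r}\,\xi$, with $\xi$ a random sign matrix. Only the replicate assays depend on $\xi$. At least $k/2$ groups receive at most $2r/k$ replicates each. Flipping a sign in the corresponding rows of $\xi$ moves the mean by squared distance at most $2$.

Regress $\hat L$ on $W$ to estimate $\xi$, and truncate the estimates to $[-1,1]$. The loss is at least $k/(16r)$ times the average squared error of these estimates. By Assouad's argument, that average has expectation at least $c$.

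The parameter lies in $\mathcal G$ when $\|\xi\|^2\le2n$. The complementary event has probability at most $2e^{-cn}$, and the average squared error is at most $4$. For large $K_0$, discarding this event leaves a lower bound of $ck/r$.

*A one-factor family.* In the rest of the proof, take $\alpha=1_n'$, $W=w$, $W^*=w^*$ and $\Theta=\Gamma-w1_n'$, where $\Gamma$ is a fixed matrix. Any further factors are zero. Then

$$Y=\Gamma+\epsilon,\qquad Y_t^*=\Gamma_{i_t}+\zeta_t1_n'+\epsilon_t^*,\qquad \zeta_t=w_t^*-w_{i_t}.$$

Thus the data depend on $(w,w^*)$ only through $\zeta$.

Except in (b), give the $w_t^*$ independent priors with density $f(z)=\tfrac32(1-|z|)_+^2$. Since the derivative of $\sqrt f$ has squared $L^2$ norm $3$,

$$\int\{\sqrt{f(z-a)}-\sqrt{f(z-b)}\}^2dz\le3(a-b)^2. \tag{17}$$

*The term $\log(1/\pi)/r$.* Let $G=\lfloor1/\pi\rfloor\ge2$ and $\Delta^2=(\log G)/(120r)$. By (11), $G\le2^{s/16}$. The Varshamov–Gilbert bound supplies sign vectors $x_1,\dots,x_G\in\mathbb R^s$, each of the form $(z',-z')'$, with pairwise squared distances at least $s/2$.

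Choose $G$ disjoint groups of $n_c$ genes. Let the columns of $\Gamma$ in group $g$ equal $\Delta x_g$, and let any other columns be zero. Under hypothesis $g$, take $w=\Delta x_g$. Group $g$ is then a 1-responsive set of negative controls.

Each $\zeta_t$ has one of the densities $f_\pm=f(\cdot\pm\Delta)$. With $\bar f=(f_++f_-)/2$, (17) gives

$$\mathrm{KL}(f_\pm\,\|\,\bar f)\le\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2\le12\Delta^2.$$

So every hypothesis has divergence at most $0.1\log G$ from one common law.

Let $g$ be uniform, and let $\hat g$ be any guess of $g$. The Donsker–Varadhan inequality, applied to the function $(\log G)1\{\hat g=g\}$, gives

$$\mathrm P(\hat g=g)\log G\le0.1\log G+\log(2-1/G)\le0.7\log G.$$

The matrices $L$ under different hypotheses differ by at least $\Delta^2/2$ in mean square. The risk is therefore at least $0.3\Delta^2/8\ge c\log(1/\pi)/r$. Together with the two preceding bounds, this proves (a).

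*Part (b).* Let $x$ be a sign vector with $1_s'x=0$. Let $\Gamma$ have $n_c$ columns equal to $x/2$, another $n_c$ equal to $-x/2$, and the rest zero. Consider $w=x/2$ and $w=-x/2$, in each case with $w_t^*=w_{i_t}+1/2$. This choice of parameters is permitted because the design is nonrandom.

Both parameters belong to $\mathcal G$ and give the same law for the data. Their matrices $L$ differ by $1$ in mean square. One of the two risks is therefore at least $1/4$.

*Part (c).* Let $p=\lceil\sqrt r\rceil$ and $\Delta=1/(5p)$. Let $X$ hold the first $p$ nonconstant discrete cosine vectors, scaled so that $X'X=sI_p$. Its columns are centred, and its entries are at most $\sqrt2$ in absolute value.

Choose a $p\times n$ matrix $M$ with $M1_n=0$ and $MM'=(n/p)I_p$. Take $\Gamma=XM$ and $w=\Delta X\xi$, where $\xi$ is a vector of $p$ random signs. Then $|w_i|\le1$.

By (17), flipping one sign changes the law of $\zeta$ by squared Hellinger distance at most $24r\Delta^2\le24/25$. The total variation distance is thus at most $\sqrt{24/25}$. If $\hat\xi$ is fitted to $\hat L$ by least squares, then $\operatorname{ms}(\hat L-L)\ge\Delta^2\|\hat\xi-\xi\|^2$. So some parameter in this family has risk at least $cp\Delta^2\ge c\,r^{-1/2}$.

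It remains to rotate that parameter into $\mathcal G$. The vector $z=(1_n+p\Delta M'\xi)/n$ satisfies

$$\Theta z=0,\qquad 1_n'z=1,\qquad \|z\|^2=(1+p^2\Delta^2)/n\le2/n.$$

Hence the component of $1_n$ orthogonal to the row space of $\Theta$ has squared length at least $n/2\ge n_c$. That row space has dimension at most $p\le n-n_c$.

There is therefore an orthogonal $O$ that takes the row space into the coordinates outside $C$, and takes the orthogonal component to a multiple of the indicator of $C$. Then $(\Theta O)_C=0$, and the entries of $1_n'O$ on $C$ have absolute value at least one. The rotated parameter belongs to $\mathcal G$. Its risk is unchanged, by the equivariance of the estimator and the rotation invariance of the errors. ∎

### Proof of Corollary 2

The lower bounds are Theorem 4(a). For the upper bounds, use design (R) and $\eta=1$, and condition on the errors. Gaussian concentration and $\log s\le n$ give

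$$\mathrm E\rho^2\le K,\qquad \mathrm E\|\epsilon\|^2\le K(s+n),\qquad \mathrm E\nu^2\le K(s+n_c).$$

If $C$ is disclosed, let $\Pi$ project on the $k$ leading left singular vectors of $HY_C$. Then $\|(I-\Pi)L_C\|\le2\nu$, and Definition 1 gives $L_CL_C'\succeq\gamma^2\pi LL'$ with $\gamma=1/24$. Lemma 2 yields $\mathcal R_{\rm known}\le Kk(1/r+1/n_c)$.

If $C$ is not disclosed, Theorem 1 with $d=\lceil96(k+1)/\pi\rceil$ gives risk at most $K(k/\pi)(1/r+1/n_c)$. This proves (i).

Finally, (9) holds with $B=5$ and $\tau=25/r+8/s+8/n$, except on an event of probability at most $(s+r)e^{-9n/2}+e^{-n/2}\le K/n$. The loss of $\tilde L$ is bounded on that event. Theorem 3(b) now gives the upper bound in (12), and (ii) follows. ∎

## References

Bakshi, A., Kothari, P. K. (2021). List-decodable subspace recovery: dimension independent error in polynomial time. *SODA*. arXiv:2002.05139.

Cao, Y., Ma, Z. (2025). MoDaH achieves rate optimal batch correction. arXiv:2512.09259.

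Charikar, M., Steinhardt, J., Valiant, G. (2017). Learning from untrusted data. *STOC*.

Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J., Tian, K. (2021). List-decodable mean estimation in nearly-PCA time. *NeurIPS*. arXiv:2011.09973.

Du, J.-H., Roeder, K., Wasserman, L. (2024). Assumption-lean post-integrated inference with surrogate control outcomes. arXiv:2410.04996.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 612–625.

Gagnon-Bartsch, J. A., Speed, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics*, 13, 539–552.

Gerard, D., Stephens, M. (2021). Unifying and generalizing methods for removing unwanted variation based on negative controls. *Statistica Sinica*, 31. arXiv:1705.08393.

Hansen, M. H., Hurwitz, W. N. (1943). On the theory of sampling from finite populations. *Annals of Mathematical Statistics*, 14, 333–362.

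Hardt, M., Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*.

Jacob, L., Gagnon-Bartsch, J. A., Speed, T. P. (2016). Correcting gene expression data when neither the unwanted variation nor the factor of interest are observed. *Biostatistics*, 17, 16–28.

Jiang, J., Gagnon-Bartsch, J. A., Speed, T. P. (2023). Building a theoretical foundation for combining negative controls and replicates. arXiv:2310.01918.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133, 1273–1282.

Lehtinen, J., et al. (2018). Noise2Noise: learning image restoration without clean data. *ICML*.

Lovén, J., et al. (2012). Revisiting global gene expression analysis. *Cell*, 151, 476–482.

Molania, R., Gagnon-Bartsch, J. A., Dobrovic, A., Speed, T. P. (2019). A new normalization for Nanostring nCounter gene expression data. *Nucleic Acids Research*, 47, 6073–6083.

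Raghavendra, P., Yau, M. (2020). List decodable subspace recovery. *COLT*. arXiv:2002.03004.

Risso, D., Ngai, J., Speed, T. P., Dudoit, S. (2014). Normalization of RNA-seq data using factor analysis of control genes or samples. *Nature Biotechnology*, 32, 896–902.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, J., Zhao, Q., Hastie, T., Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Annals of Statistics*, 45, 1863–1894.

Yan, Y., Wainwright, M. J. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

Ye, H., Zhang, X., Wang, C., Goode, E. L., Chen, J. (2023). Batch-effect correction with sample remeasurement in highly confounded case-control studies. *Nature Computational Science*, 3, 709–719.
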